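# The Supervisor Burden of SHIV: A Transition from $t^{\nu}$ to $t^{1-o(1)}$ Labels

Claude

*Autonomous unpublished manuscript*

## I. Problem Statement

We ask how many labels SHIV [7] requests in the long run. SHIV is a variant of DAgger [9] that consults the supervisor only at states rejected by a One Class SVM. Those states join the dataset and the SVM is refitted, so the detector is trained on its own rejections. The analysis in [7] bounds the loss of the learned policy. It does not follow this feedback loop, and it gives no growth rate for the number of labels.

We find two regimes, separated by an explicit kernel bandwidth $\sigma_c\approx0.6405$. Suppose the states lie in a unit cube of dimension $d\ge2$ with one rarely visited corner.

- Above $\sigma_c$, with a small outlier parameter $\nu$ and enough demonstrations, SHIV labels on the order of $t^\nu$ of the first $t$ states (Theorem 4.10). The outlier *fraction* becomes an *exponent*.
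- Below $\sigma_c$, with one possible exceptional bandwidth, SHIV labels at least $t/\operatorname{polylog}t$ states for every $\nu$ (Theorem 4.9). This holds even when the policy is already exact.

Both regimes also occur for $d=1$.

**States.** Let $\mathcal X=[0,1]^d$. The visited states $x_1,x_2,\dots$ are independent with law $P$, whose density satisfies

$$c_p|x|^\gamma\le p(x)\le C_p|x|^\gamma\quad\text{on }\mathcal X,\qquad \gamma>d-1, \tag{1}$$

for positive constants $c_p,C_p$. One example is $p\propto(x+y)^2$ on the square. We write $\kappa=\gamma+d$, so $\kappa>2d-1$.

Such states arise in a simple regulation task. Let the next state be $x+u+\text{noise}$, where the noise and the initial states have law $P$. Let the supervisor apply $u=-x$, and let the policy class be linear. After $d$ demonstrated states, least squares recovers the supervisor exactly.

**Objective.** The first $n_0$ states are labeled demonstrations. Let $N_t$ be the number of labeled states among the first $t$. DAgger has $N_t=t$. We want the growth of $N_t$ under SHIV.

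## II. The Risky Set

Let $k(x,y)=\exp(-|x-y|^2/\sigma^2)$, with Hilbert space norm $\|\cdot\|$, and write $K\mu=\int k(\cdot,y)\,d\mu(y)$. We identify a dataset $D$ of $n$ points with its counting measure.

Fix $\nu\in(0,1)$. In dual form, the One Class SVM [11] finds the measure $\alpha$ solving

$$\min\ \|K\alpha\|\qquad\text{s.t. }\ 0\le\alpha\le D,\quad \alpha(\mathcal X)=\nu n. \tag{2}$$

The support vectors are the data points of positive weight. Put $w=K\alpha/(\nu n)$. The offset $\rho$ satisfies $w\le\rho$ at the support vectors and $w\ge\rho$ at data points of weight less than one. If $\rho$ is not unique, any fixed measurable choice may be used. Both kinds of points exist, so $e^{-d/\sigma^2}\le\rho\le1$.

We normalize by setting

$$\lambda=\frac{\alpha}{\nu n\rho},\qquad h=K\lambda=\frac w\rho,\qquad R=\{x\in\mathcal X: h(x)\le1\}.$$

The states in $R$ are risky. All support vectors lie in $R$, and $\alpha=D$ on $\{h<1\}$. The mass of $\lambda$, and every derivative of $h$ of fixed order, is bounded uniformly over $D$ and $\nu$.

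SHIV also uses a second SVM to exclude neighborhoods of training points that the policy fits badly. The task above has no such points, so $R$ is the whole risky set.

## III. SHIV as a Self-Trained Detector

Let $S_t$ be the counting measure of the first $t$ states, and $D_t$ that of the labeled ones. Let $R_t$ be the risky set in force when $x_{t+1}$ arrives, with $R_t=\mathcal X$ for $0\le t<n_0$. After the demonstrations, two steps alternate.

### A. Step 1

Solve Eq. 2 on all states labeled so far.

### B. Step 2

Roll out the policy for $T+1$ states, and label those in the risky set.

Thus $x_{t+1}$ is labeled exactly when it lies in $R_t$. For $t\ge n_0$, the SVM defining $R_t$ is trained on all but at most $T$ points of $D_t$.

## IV. Theoretical Analysis

We first recall the closest known result. We then study a single SVM with a small risky set, and finally the sequence of SVMs that SHIV produces.

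**Percentile Rule Analysis.** If the score $w$ were frozen and only $\rho$ were refitted, the gate would essentially be the percentile rule of Krieger, Pollak and Samuel-Cahn.

*Theorem 4.1 ([6]):* Observe i.i.d. scores with a continuous law. Keep the first, and keep a later one if its rank is at most $\lceil\nu N\rceil$, where $N$ is the number kept so far. Then the number kept by time $t$, divided by $t^\nu$, converges almost surely to a finite nondegenerate random variable.

Janson [5] treats general rank-based rules. Both works rely on a fixed ordering of the observations, which SHIV lacks. Guarantees for the One Class SVM and its streaming variants [11], [13], [14] concern data that the detector did not select. In imitation learning, [12] bounds the queries of a different, regression-based rule, and [10] calibrates a novelty threshold once, offline. We know of no earlier growth rate for a One Class SVM refitted on its rejections.

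**Analysis of One SVM.** Unless stated otherwise, the constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d,\sigma,p$, and "small" means below such a constant. Datasets lie in the open cube, as they do almost surely.

Put $\ell=1/(4\sigma^2)$. Define $\sigma_c\approx0.6405$ and $\sigma_1\approx0.3600$ by the respective equations

$$e^{-\ell}+e^{-2\ell}+e^{-3\ell}=1,\qquad\qquad e^\ell+1-e^{-\ell}-e^{-2\ell}-4\ell=0. \tag{3}$$

The second has exactly one positive root: its left side has a double zero at $0$, and a second derivative that increases from $-4$ to $\infty$.

Call $\sigma$ **wide** if $\sigma>\sigma_c$. Call it **narrow** if $d\ge2$, $\sigma<\sigma_c$ and $\sigma\ne\sigma_1$, or if $d=1$ and $\sigma\le1/9$.

Let $k_1$ be the one-dimensional kernel, and put $k^{(j)}_\zeta=\partial_y^jk_1(\cdot,y)|_{y=\zeta}$. Up to a common Gaussian factor, these functions are exponential polynomials. The classical zero bound [8] therefore gives:

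**(Z)** Take finitely many distinct $\zeta$, and for each take $k_\zeta^{(0)},\dots,k_\zeta^{(j_\zeta)}$, making $n$ functions in all. A nontrivial linear combination has at most $n-1$ real zeros, counted with multiplicity.

Let $\mu_1$ minimize $\iint k_1\,d\mu\,d\mu$ over probability measures on $[0,1]$. Let $E$ be the minimum and $F=E^{-1}\int k_1(\cdot,y)\,d\mu_1(y)$. The minimizer is unique and symmetric. It is characterized by $F\ge1$ on $[0,1]$ with equality on its support [1], and that support is finite [2]. Let $m$ be the number of atoms, and let $Z_1=\{\xi\in[0,1]:F(\xi)=1\}$.

The two transitions of $\mu_1$ given by Eq. 3 appear, in other units, in [1, Example 6.1]. Zero counting is applied to a similar extremal measure in [3].

*Lemma 4.2:* The points $0$ and $1$ are atoms of $\mu_1$, and $F'(0)=-F'(1)>0$. One of the following holds.

- (i) $Z_1=\operatorname{supp}\mu_1$, and $F''>0$ on $Z_1\cap(0,1)$.
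- (ii) $m$ is even, $Z_1=\operatorname{supp}\mu_1\cup\{\frac12\}$, and $F''>0$ on $Z_1\cap(0,1)$.
- (iii) $m$ is odd, $Z_1=\operatorname{supp}\mu_1$, the zero of $F-1$ at $\frac12$ has order four, and $F''>0$ on the rest of $Z_1\cap(0,1)$.

If $\sigma$ is wide, then $Z_1=\{0,1\}$. If $\sigma$ is narrow, then $m\ge3,4,5$ in the respective cases, and $m\ge6$ when $d=1$.

*Proof:* $F$ is strictly increasing to the left of the leftmost atom, so that atom is $0$. By symmetry $1$ is an atom, which gives $F'(0)>0$.

By (Z), $F'$ has at most $2m-1$ zeros, so $F-1$ has at most $2m$. The atoms account for $2m-2$ of them. Zeros in $(0,1)$ have even order and are symmetric about $\frac12$. Any excess in $(0,1)$ is therefore at $\frac12$, which gives the three cases.

Put $s=e^{-\ell}$. The only two-atom candidate is $(\delta_0+\delta_1)/2$. The derivative of its normalized potential has at most three zeros, is odd about $\frac12$, and is positive at $0$. So the only possible interior local minimum is at $\frac12$, where the value is $2s/(1+s^4)$. Since

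$$1+s^4-2s=(1-s)(1-s-s^2-s^3),$$

we get $Z_1=\{0,1\}$ for $\sigma>\sigma_c$ and $m\ge3$ for $\sigma<\sigma_c$.

If $m=3$, write $F=A(k_0^{(0)}+k_1^{(0)})+Bk^{(0)}_{1/2}$. The equations $F(0)=F(\frac12)=1$ give $1/A=(1-s)(1+s)^2$ and $\sigma^2F''(\frac12)=8As\ell-2$. Case (iii) with $m=3$ therefore forces $\sigma=\sigma_1$.

Finally, $1/m\le E\le\sigma\sqrt\pi$, by keeping the diagonal terms and by testing the uniform measure. Hence $m\ge6$ for $\sigma\le1/9$. ∎

Define

$$\mu^*=\mu_1^{\otimes d},\qquad \rho^*=E^d,\qquad \lambda^*=\mu^*/\rho^*,\qquad h^*=K\lambda^*=\prod_iF(x_i),\qquad Z=Z_1^d.$$

By Lemma 4.2, $h^*(x)-1\gtrsim\operatorname{dist}(x,Z)^4$ on $\mathcal X$. In particular, $\mu^*$ minimizes $\|K\mu\|^2$ over probability measures on $\mathcal X$, with value $\rho^*$. Every vertex has the same $\mu^*$-mass $a>0$.

Fix small disjoint balls $U_z$ in $\mathcal X$ about the points $z\in Z$, such that $|\partial_ih^*|\ge F'(0)/2$ on $U_z$ whenever $z_i\in\{0,1\}$. For a vertex $z$, let

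$$Q_z(v)=\{x\in\mathcal X:|x-z|_1\le r_z(v)\}$$

be the cap with $P$-measure $v$. By Eq. 1, $r_0(v)\asymp v^{1/\kappa}$, and $r_z(v)\asymp v^{1/d}$ at the other vertices. For an SVM, write $G=h-h^*$ and $\Delta=\|G\|$. Then $G$ and each of its derivatives of fixed order are $O(\Delta)$.

*Lemma 4.3:* Suppose $\Delta$ is small.

(a) $R$ lies within $O(\Delta^{1/4})$ of $Z$.

(b) For $z\in Z$ and a fixed polynomial $f$, we have $\int_{U_z}f\,d\lambda=\lambda^*(z)f(z)+O(\Delta)$. In particular, $\alpha(U_z)=(\mu^*(z)+O(\Delta))\nu n$.

(c) For each vertex $z$ there is $v_z>0$ such that $r_z(v_z)\asymp1-h(z)$, $\alpha=D$ on $Q_z(v_z)$, and

$$Q_z(v_z)\subset R\cap U_z\subset Q_z((1+C\Delta)v_z).$$

*Proof:* On $R$ we have $h^*\le1+\Delta$, which gives (a).

For (b), the Hilbert space contains every polynomial multiple of $k(\cdot,0)$. So it contains a function $\varphi$ that agrees with $f$ to third order at $z$ and vanishes to third order on the rest of $Z$. Now $\int\varphi\,d(\lambda-\lambda^*)=\langle\varphi,G\rangle=O(\Delta)$, and the Taylor remainders are $O(\Delta)$ by (a).

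For (c), the inward partial derivatives of $h$ are at least $F'(0)/4$ on $U_z$. By (b), $U_z$ contains a support vector, which differs from $z$. Hence $r=(1-h(z))/F'(0)$ satisfies $0<r\lesssim\Delta$, and $R\cap U_z$ lies within $O(r)$ of $z$. At such distances,

$$h(x)=h(z)+(F'(0)+O(\Delta))\,|x-z|_1 .$$

So on $U_z$ we have $h<1$ for $|x-z|_1\le(1-C\Delta)r$, and $h>1$ for $|x-z|_1>(1+C\Delta)r$. By Eq. 1, the measures of these two caps have ratio $1+O(\Delta)$. ∎

*Lemma 4.4:* Suppose $P(R)\le q$ with $q$ small. Put $\beta=q^{1/\kappa}$ and $\varepsilon=q^{1/(2d-1)}\le\beta$.

(a) Let $z\in Z\setminus\{0\}$ and $x\in R\cap U_z$. Then $1-h(x)\lesssim\varepsilon$. If $0<z_i<1$ for some $i$, then moreover $1-h(x)\lesssim\varepsilon^2$ and $|\partial_ih(x)|\lesssim\varepsilon$.

(b) $\Delta\lesssim\beta$.

*Proof:* If $x\in R$, then $R$ contains the part of $\mathcal X$ within a constant multiple of $1-h(x)$ of $x$. By Eq. 1, this gives $1-h\lesssim\beta$ everywhere, and $1-h\lesssim q^{1/d}\le\varepsilon$ away from the origin.

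Suppose $0<z_i<1$, and let $y=|\partial_ih(x)|+\sqrt{1-h(x)}$. Move from $x$ along coordinate $i$, in the downhill direction, by a distance in $[cy,2cy]$. For a small constant $c$, Taylor's theorem gives

$$h\le1-cy^2/2+Cc^2y^2\le1-cy^2/4$$

on this segment. The segment can be thickened inward by a constant multiple of $y^2$ in every other coordinate without leaving $R$. The density is bounded below there, so $y^{2d-1}\lesssim q$. This proves (a).

For (b), use

$$\Delta^2=\int G\,d\lambda-\int G\,d\lambda^*. \tag{4}$$

We have $G\le0$ on $\operatorname{supp}\lambda$, and $-G=1-h\lesssim\beta$ on $Z$. Thus $\Delta^2\lesssim\beta$, and Lemma 4.3 applies.

Now split Eq. 4 over the sets $U_z$. A point $z$ that is not a vertex contributes at most $\lambda^*(z)(1-h(z))\lesssim\varepsilon^2$. A vertex contributes

$$(\lambda(U_z)-\lambda^*(z))G(z)+\int_{U_z}(G-G(z))\,d\lambda=O(\Delta\beta),$$

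because $|G(z)|$ and the diameter of $R\cap U_z$ are $O(\beta)$. Hence $\Delta^2\lesssim\beta^2+\Delta\beta$. ∎

Let $\bar r=\alpha(U_0)^{-1}\int_{U_0}|x|_1\,d\alpha$ be the weighted mean distance of the support vectors from the rare corner. The next lemma is the central step. With a narrow kernel, $\bar r$ cannot change appreciably unless some cluster replaces *all* of its support vectors.

*Lemma 4.5:* Let $\sigma$ be narrow. Take two SVMs whose risky sets have measure at most a small $q$, and mark the second with tildes. Suppose they have a common support vector in $U_z$ for every atom $z$ of $\mu^*$. Then

$$|\bar r-\tilde{\bar r}|\lesssim\delta,\qquad\text{where }\delta=\varepsilon+\beta^{5/4}.$$

*Proof:* Restrict $h-\tilde h$ to an edge of the cube:

$$g(\xi)=(h-\tilde h)(\xi,1,\dots,1)=\int k_1(\xi,y_1)\,\omega(y)\,d(\lambda-\tilde\lambda)(y),\qquad\omega(y)=\prod_{i\ge2}k_1(1,y_i).$$

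Lemma 4.3 holds for both SVMs with $\Delta\lesssim\beta$. Let $y\in U_z$ be a support vector, with $0<z_1<1$. Then $\partial_1h(y)=O(\varepsilon)$ and $\partial_1G(y)=\partial_1G(z)+O(\beta^{5/4})$. Also $1\le\prod_{i\ge2}F(y_i)\le h^*(y)\le1+O(\beta)$. Therefore

$$F'(y_1)=-\partial_1G(z)+O(\delta). \tag{5}$$

On each $U_z$, expand $k_1(\xi,y_1)$ about $y_1=z_1$, measuring errors in $C^1[0,1]$. The term of order zero is a multiple of $k^{(0)}_{z_1}$. There are four cases for the other terms.

*Case 1: $z=0$.* The support vectors lie within $O(\beta)$ of $0$, so the remainder after first order is $O(\beta^2)$. The coefficient of $k_0^{(1)}$ is

$$\omega(0)\lambda^*(0)\,(\bar y_1-\tilde{\bar y}_1)+O(\beta^2), \tag{6}$$

where $\bar y_1$ is the $\alpha$-mean of $y_1$ on $U_0$.

*Case 2: $z\ne0$ and $z_1\in\{0,1\}$.* Projecting a support vector onto the face $y_1=z_1$ lowers $h$ by at least a constant multiple of $|y_1-z_1|$. Lemma 4.4(a) then gives $|y_1-z_1|\lesssim\varepsilon$. The terms beyond order zero total $O(\varepsilon)$.

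*Case 3: $0<z_1<1$ and $F''(z_1)>0$.* Eq. 5 gives $y_1-z_1=O(\beta)$, so the remainder after first order is $O(\beta^2)$. If $z$ is not an atom of $\mu^*$, then $U_z$ has mass $O(\beta)$, and the first-order term is also $O(\beta^2)$.

If $z$ is an atom, let $y^\circ$ be a common support vector. Applying Eq. 5 to both SVMs shows that $\partial_1(h-\tilde h)(z)=O(\delta)$, and that every support vector of either SVM in $U_z$ has $y_1=y_1^\circ+O(\delta)$. The first-order coefficient is then

$$(y_1^\circ-z_1)\int_{U_z}\omega\,d(\lambda-\tilde\lambda)+O(\delta)=O(\beta)\,O(\beta^{1/4})+O(\delta)=O(\delta).$$

*Case 4: $z_1=\frac12$ in case (iii) of Lemma 4.2.* Keep the terms of orders one and two. By Lemma 4.3(a) and (b), the remainder is controlled by

$$\int_{U_z}|y_1-\tfrac12|^3d\lambda\lesssim\beta^{1/4}\int_{U_z}(y_1-\tfrac12)^2d\lambda\lesssim\beta^{5/4},$$

and likewise for $\tilde\lambda$. Here $F'(y_1)=O(|y_1-\frac12|^3)$ and $z$ is an atom. Averaging Eq. 5 against $\lambda$ on $U_z$ gives $\partial_1G(z)=O(\delta)$. So again $\partial_1(h-\tilde h)(z)=O(\delta)$.

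Summing the cases gives $g=g_0+O(\delta)$ with $g_0\in V$. The space $V$ is spanned by $k^{(0)}_\zeta$ for $\zeta\in Z_1$, by $k_0^{(1)}$, and in case (iii) by $k^{(1)}_{1/2}$ and $k^{(2)}_{1/2}$. Its dimension is $m+1$, $m+2$ or $m+3$ in cases (i), (ii) or (iii).

At an atom $z\ne0$ of $\mu^*$, Lemma 4.4(a) gives $G(z)\ge-C\varepsilon$. Any support vector $y\in U_z$ gives $G(z)\le G(y)+C\beta^{5/4}\le C\beta^{5/4}$. Hence $(h-\tilde h)(z)=O(\delta)$.

For $d\ge2$ our edge avoids the origin. Thus $g_0=O(\delta)$ at all $m$ atoms of $\mu_1$, and $g_0'=O(\delta)$ at the $m-2$ interior ones. These are $2m-2$ conditions. For $d=1$ we lose the condition at $0$ and keep $2m-3$. By Lemma 4.2, the number of conditions is at least $\dim V$ in every case.

By (Z), these evaluations define a fixed injective linear map on $V$. All coefficients of $g_0$ are therefore $O(\delta)$, and Eq. 6 gives $\bar y_1-\tilde{\bar y}_1=O(\delta)$. Repeat the argument for each coordinate and add. ∎

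**SHIV Analysis.** Put $A_t(B)=\sum_{s<t}P(B\cap R_s)$ and $A_t=A_t(\mathcal X)$.

*Lemma 4.6:* For $t\ge2$, with probability at least $1-Ct^{-2}$, every cap $B=Q_z(v)$, including $B=\mathcal X$, satisfies

$$|D_t(B)-A_t(B)|\lesssim\sqrt{A_t(B)\log t}+\log t,\qquad|S_t(B)-tv|\lesssim\sqrt{tv\log t}+\log t.$$

Almost surely these bounds hold for all large $t$.

*Proof:* Both differences are martingales with increments bounded by one. Their predictable variances are at most $A_t(B)$ and $tv$. By Freedman's inequality [4], such a martingale exceeds $y$ in absolute value while its predictable variance is at most $W$ with probability at most $2\exp(-y^2/(2W+2y))$. Take a union bound over dyadic $W\in[1,2t]$, over vertices, and over $v\in\{0,1/t,\dots,1\}$. Monotonicity covers the other values of $v$ at a cost of $O(1)$. The last claim follows from the Borel–Cantelli lemma. ∎

*Lemma 4.7:* For all $\sigma$, $\nu$, $T$ and $n_0\ge1$, almost surely $N_t\ge t^{2^da\nu-o(1)}$.

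*Proof:* If $P(R_t)=0$, Lemma 4.4 would give $\lambda=\lambda^*$. This is impossible, since no data point is a vertex. So $N_t\to\infty$ almost surely, and $N_t\sim A_t$ by Lévy's conditional Borel–Cantelli lemma.

Fix $j$, and let $W_t$ be the measure of the smallest cap at $0$ containing $j$ of the first $t$ states. The events $x_{t+1}\in Q_0(W_t)$ depend only on relative ranks, so they are independent with probabilities $j/(t+1)$. The strong law and Lévy's lemma give $\sum_{j\le s<t}W_s\sim j\log t$.

For large $t$, either $P(R_t)$ exceeds a fixed constant, or Lemmas 4.3 and 4.4 show that $Q_0(v_0)\subset R_t$ and that $Q_0(2v_0)$ contains at least $j$ states. Since $W_t\to0$, in both cases $P(R_t)\ge W_t/2$. As $j$ is arbitrary, $A_t/\log t\to\infty$.

Now fix a small $\eta>0$. If $t$ is large and $P(R_t)$ is below a suitable $q_0(\eta)$, then every vertex satisfies $S_t(Q_z((1+\eta)v_z))\ge(1-\eta)a\nu N_t$. Lemma 4.6 gives $v_z\ge(1-3\eta)a\nu A_t/t$. Thus, with $\theta=(1-3\eta)2^da\nu<1$,

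$$A_{t+1}-A_t\ge\min\{q_0,\ \theta A_t/t\}$$

for all large $t$. By induction, $A_t\ge ct^\theta$ for some random $c\in(0,q_0]$. ∎

Define

$$b=\max\Big\{4\kappa,\ \frac{\kappa(2d-1)}{\kappa-2d+1}\Big\},\qquad\tau(u)=\min\{t\ge1:N_t\le ut\},\qquad M(v)=\frac1v\int_0^vr_0(v')\,dv'.$$

Here $M(v)$ is the mean of $|x|_1$ under $P(\cdot\mid Q_0(v))$. The next lemma says that when the label frequency first reaches a level $u$, that level determines $\bar r$. In this lemma and Theorem 4.9, constants may also depend on $\nu$ and $T$.

*Lemma 4.8:* Suppose that almost surely $N_t\ge t^\theta$ for large $t$. Fix $0<c<\theta/4$ with $c\le1/b$. Almost surely, the following holds for all sufficiently small $q$, with $\eta=q^c$ and $\beta=q^{1/\kappa}$. If $u\in[q,2q]$ and $\tau(u)<\infty$, then there is $t<\tau(u)$ whose SVM satisfies

$$P(R_t)\le4q,\qquad\bar r=M(a\nu u)+O(\eta\beta).$$

*Proof:* Write $\tau=\tau(u)$. We have $\tau\ge1/(2q)$ and $2q\tau\ge N_\tau\ge\tau^\theta$, so $T+\log\tau\le\eta^4q\tau$ for small $q$. Lemma 4.6 then gives $A_\tau=O(q\tau)$. At times in $[\eta\tau,\tau]$, its errors are $O(\eta^2q\tau)$ for all counts of order at most $q\tau$.

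Let $s_0=\lceil(1-\eta)\tau\rceil$. By the definition of $\tau$, $N_\tau-N_{s_0}\le u(\tau-s_0)$, and so $A_\tau-A_{s_0}\le2u(\tau-s_0)$. Some $t\in[s_0,\tau)$ therefore has $P(R_t)\le2u\le4q$. Fix it, and note that $N_t=(1+O(\eta))u\tau$.

Put $v_*=a\nu u$. Call $s\in[\eta\tau,\tau)$ *quiet* if $P(R_s)\le q/\eta$. Since $A_\tau=O(q\tau)$, all but $O(\eta\tau)$ times before $\tau$ are quiet. The time $t$ is quiet.

At a quiet time, Lemma 4.4 gives $\Delta\lesssim(q/\eta)^{1/\kappa}\le\eta$. Since $N_s>us$, Lemma 4.3 gives

$$S_s\big(Q_0((1+C\eta)v_0)\big)\ge\alpha(U_0)\ge(1-C\eta)v_*s.$$

The sampling error is $O(\eta^2q\tau)=O(\eta qs)$. Hence $v_0\ge v_-:=(1-C'\eta)v_*$, and so $Q_0(v_-)\subset R_s$ at every quiet time. By Lemma 4.6,

$$D_t(Q_0(v))=v\tau+O(\eta q\tau)\qquad\text{for all }v\le v_-.$$

At time $t$, every training point in $Q_0(v_-)$ has weight one, and $\alpha(U_0)=(1+O(\eta))v_*\tau$. So the distribution functions of $|x|_1$ under $\alpha(\cdot\mid U_0)$ and under $P(\cdot\mid Q_0(v_*))$ differ uniformly by $O(\eta)$. Both distributions are supported in $[0,C\beta]$, so their means differ by $O(\eta\beta)$. ∎

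*Theorem 4.9 (narrow kernels):* Let $\sigma$ be narrow. For every $\nu\in(0,1)$, $T\ge0$ and $n_0\ge1$, almost surely

$$\liminf_{t\to\infty}\ \frac{N_t\,(\log t)^b}{t}>0.$$

In particular, $\log N_t/\log t\to1$. The power $b$ depends on neither $\nu$ nor $\sigma$.

*Proof:* Take $\theta$ and $c$ as in Lemma 4.8. By Lemma 4.7, $\theta=a\nu$ is admissible. Let $q$ be sufficiently small, with $\tau(q)<\infty$. For a large constant $L$, consider the levels

$$u_j=q(1+jL\eta),\qquad0\le j\le J=\lfloor1/(L\eta)\rfloor.$$

Lemma 4.8 gives one SVM for each level, all in force before time $\tau(q)$.

Since $r_0$ is increasing and $r_0(v)\asymp v^{1/\kappa}$, we have $M'(v)=(r_0(v)-M(v))/v\gtrsim v^{1/\kappa-1}$. So the values of $\bar r$ for two of these SVMs differ by at least $(L/C-C)\eta\beta$. The condition $c\le1/b$ gives $\delta\lesssim\eta\beta$. For $L$ large, Lemma 4.5, applied with $4q$, shows that any two of the SVMs have disjoint sets of support vectors in $U_z$ for some atom $z$ of $\mu^*$.

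The product sets

$$\Pi_j=\prod_{z\in\operatorname{supp}\mu^*}\{\text{support vectors of the $j$th SVM in }U_z\}$$

are therefore pairwise disjoint. Weights are at most one, so by Lemma 4.3(b) each factor contains at least a fixed fraction $c'>0$ of that SVM's training set.

Consider those $j$ whose training set has size in $[2^i,2^{i+1})$. Training sets are nested, so these $\Pi_j$ all consist of $m^d$-tuples drawn from one set of at most $2^{i+1}$ states. Each contains at least $(c'2^i)^{m^d}$ tuples. There are thus at most $(2/c')^{m^d}$ such $j$. Summing over $i$ gives

$$q^{-c}\lesssim J+1\lesssim\log\tau(q).$$

Given $t$, take $q=N_t/t$, so that $\tau(q)\le t$. Either $q$ exceeds a fixed random threshold or $q\gtrsim(\log t)^{-1/c}$.

In particular, $N_t\ge t^{1-o(1)}$. Since $1/b<1/4$, we may now repeat the argument with $\theta$ close to $1$ and $c=1/b$. ∎

*Theorem 4.10 (wide kernels):* Let $\sigma$ be wide and $0<\eta_0\le1/100$. There is $\nu_0>0$ such that, for $\nu\le\nu_0$ and all sufficiently large $n_0$, with probability at least $1-C/n_0$,

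$$N_t=(1+O(\eta_0))\,n_0^{1-\nu}\,t^\nu\qquad\text{for all }t\ge n_0.$$

For every $\nu$ and $n_0$, almost surely $N_t\ge t^{\nu-o(1)}$.

*Proof:* Here $Z$ is the vertex set and $a=2^{-d}$, so the last claim is Lemma 4.7.

For the first claim, assume the bounds of Lemma 4.6 for all $t\ge n_0$. Put $\eta_t=\eta_0(n_0/t)^{\nu/4}$ and $\bar v_t=a\nu A_t/t\le\nu$. We prove by induction on $t\ge n_0$ that

$$\bigcup_zQ_z((1-\eta_t)\bar v_t)\subset R_t\subset\bigcup_zQ_z((1+\eta_t)\bar v_t). \tag{7}$$

Suppose Eq. 7 holds for $n_0\le s<t$. Then $A_{n_0}=n_0$, and $A_{s+1}/A_s$ lies between $1+\nu(1-\eta_s)/s$ and $1+\nu(1+\eta_s)/s$. Since $\sum_s\nu\eta_s/s=O(\eta_0)$, for large $n_0$ we get

$$A_t=e^{O(\eta_0)}\,n_0^{1-\nu}t^\nu. \tag{8}$$

Write $\eta=\eta_t$ and $\bar v=\bar v_t$. Eq. 8 implies

$$\bar v^{1/(2\kappa)}=o(\eta),\qquad T+\log t=o(\eta^2t\bar v).$$

Here $o(1)$ can be made arbitrarily small, uniformly in $t$, by taking $\nu$ small and then $n_0$ large.

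The recursion for $A_s$ also shows that $s^{1/4}(1-\eta_s)\bar v_s$ is nonincreasing on $[n_0,t]$ when $\nu$ is small. Let $v=(1+\eta/2)\bar v$. Then $R_s$ contains $Q_z(v)$ for $s\le(1-8\eta)t$, and it contains $Q_z((1-\eta)\bar v)$ for all $s<t$. Therefore

$$A_t(Q_z(v))\ge t\bar v\,(1+\eta/2-12\eta^2)\ge t\bar v\,(1+\eta/3).$$

Let $D$ be the training set for $R_t$, and $n$ its size. Lemma 4.6 gives

$$a\nu n=(1+o(\eta))\,t\bar v,\qquad D(Q_z(v))\ge(1+\eta/4)\,a\nu n. \tag{9}$$

Next we bound $\Delta$. By Eq. 9, it is feasible in Eq. 2 to put weight $a\nu n$ in each $Q_z(v)$. So $\|w\|^2\le\rho^*+O(\bar v^{1/\kappa})$. Since $\langle w,K\mu^*\rangle\ge\rho^*$,

$$\|w-K\mu^*\|^2\le\|w\|^2-\rho^*\lesssim\bar v^{1/\kappa}.$$

Averaging $w\le\rho$ against $\alpha$ gives $\rho\ge\|w\|^2\ge\rho^*$. The caps together contain more than $\nu n$ data points, so one of those points has weight less than one. Evaluating $w$ there gives $\rho\le\rho^*+O(\bar v^{1/(2\kappa)})$. Hence $\Delta=o(\eta)$.

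Lemma 4.3 now applies, with $\alpha(U_z)=(1+o(\eta))a\nu n$. Since $\alpha(U_z)\ge D(Q_z(v_z))$, Eq. 9 forces $v_z<v$. Since $\alpha(U_z)\le S_t(Q_z((1+C\Delta)v_z))$, Lemma 4.6 forces $v_z\ge(1-o(\eta))\bar v$. These two bounds prove Eq. 7 at time $t$.

Thus Eq. 8 holds for all $t\ge n_0$, and Lemma 4.6 transfers it to $N_t$. ∎

## V. Discussion of Analysis

The loss bound in [7] has an additive term proportional to $\sigma^2\log(1/(\nu\rho))$, and $\sigma$ is proposed there as the way to trade accuracy against supervisor burden. Our theorems show that this trade has an abrupt change. For one and the same state distribution, the exponent of the burden can be made arbitrarily small at any wide bandwidth, and it equals one at every narrow bandwidth whatever $\nu$ is.

The extra labels come from refitting the score, since a frozen score obeys Theorem 4.1. To ask less often, SHIV must shrink its risky cap at the rare corner. With a narrow kernel, even a slight shrinkage forces some cluster to replace all of its support vectors. Each cluster holds a constant fraction of the data, so only boundedly many such steps fit into one doubling of the dataset.

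The loss analysis in [7] does not need these labels. The property of the gate that it uses is that safe states lie close to labeled ones. Querying exactly when a state is farther than $r$ from every labeled state secures that property with $O(r^{-d})$ labels in total.

Our results have several limits. Theorem 4.9 is asymptotic, so it does not conflict with the savings reported on short runs in [7]. The upper bound in Theorem 4.10 needs $\nu\le\nu_0$, where $\nu_0$ depends on $\sigma$. We have not treated the bandwidths $\sigma_c$ and $\sigma_1$, the range $1/9<\sigma<\sigma_c$ when $d=1$, or state distributions outside Eq. 1. We also do not know whether $N_t/t$ tends to zero at all for narrow kernels.
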